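# NONCONVEX VARIATIONAL INCLUSIONS WITH RELAXED STRONGLY ACCRETIVE MAPPINGS: AN ITERATIVE ALGORITHM AND A CHARACTERIZATION OF ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

We study the inclusion $0\in x-f(w)+A(x)$, $w\in T(x)$, where $A$ is m-accretive, $f$ is Lipschitz continuous, and the values of $T$ are closed but need not be convex or compact. We assume that, for each duality functional, one choice in $T$ satisfies both a Lipschitz and a relaxed strong accretivity inequality. We prove that all such inclusions in a real Banach space are solvable if and only if the space is Asplund. In that case a resolvent algorithm converges linearly, at a rate independent of the norm. For compact values it does so in every Banach space. For closed, possibly unbounded values, the Lipschitz inequality can be weakened to a Hölder inequality of some exponent exactly in superreflexive spaces.

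2020 Mathematics Subject Classification: 47H06, 47H04, 47J22, 49J53, 46B20.

**1. Introduction.** Variational inclusions extend variational inequalities by replacing the normal cone with a general monotone or accretive mapping. Since the work of Hassouni and Moudafi [10], the usual way to solve them has been to turn them into fixed point problems by means of the resolvent. Chang [5] and Huang [11] treated set-valued problems in Banach spaces. Siddiqi and Ahmad [21] combined the resolvent with Nadler's theorem [16] to handle noncompact values and a relaxed strongly accretive term. They assumed a modulus of smoothness bounded by $Ct^2$ and certain inequalities between the constants.

Their accretivity hypothesis forces the set-valued term to be single-valued (Remark 2.4). Moreover, smoothness plays no part in the two classical results behind the method. Nadler's theorem on set-valued contractions holds in every Banach space. So does the solvability of single-valued continuous strongly accretive problems; see Deimling [7] and Kobayashi [13]. It is natural to ask in which spaces these two results have a common extension.

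The closest work on genuinely set-valued problems uses Donchev's relaxed one-sided Lipschitz condition [8]. Beyn and Rieger [2] treated Euclidean spaces, and Rieger and Weth [20] treated separable Hilbert spaces under a weak continuity assumption. Their one-sided condition is weaker than ours, but they need convex values. For single-valued mappings on finite-dimensional spaces, Davydov et al. [6] showed that a short forward step is a contraction for any norm.

In this paper we answer the question for the mappings of Definition 2.3, where the Lipschitz and accretivity inequalities are required of one common choice. The extension holds exactly in Asplund spaces (Theorem 5.3). Thus it holds in $c_0$ and in every reflexive space, under every equivalent norm, and it fails in $\ell^1$, $L^1[0,1]$, and $C[0,1]$. In an Asplund space, or in any Banach space if the values are compact, our algorithm solves $0\in x-f(w)+A(x)$, $w\in T(x)$, with no smallness condition on the Lipschitz constants (Theorem 4.2). In each non-Asplund space we construct a mapping of this class, with bounded range, that has no approximate fixed points (Theorem 5.2). Section 6 gives the corresponding characterization of superreflexivity.

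Estimating Lipschitz moduli through Fréchet derivatives in Asplund spaces is an idea familiar from the coderivative criteria of Mordukhovich [15]. Fabian and Mordukhovich [9] characterized these spaces by the existence of Fréchet normals to closed sets. Our counterexample starts from a dual structure of the kind discovered by Stegall [22].

**2. Preliminaries and formulations.** Let $E\neq\{0\}$ be a real Banach space with dual $E^*$. We write $C(E)$ for the family of nonempty closed subsets of $E$, and $CB(E)$ for the bounded ones. The normalized duality mapping is
$$J(x)=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$
A mapping $A:E\to2^E$ is *m-accretive* if, for every $\rho>0$, the resolvent $R_\rho^A=(I+\rho A)^{-1}$ is single-valued, nonexpansive, and defined on all of $E$. The graph of such a mapping is closed.

The space $E$ is *Asplund* if each of its separable subspaces has a separable dual; see [17]. This property is unaffected by renorming and passes to $E\times E$. We need two known results.

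PROPOSITION 2.1 [3]. *The union of the sets $J(d)$, $\|d\|=1$, is norm dense in the unit sphere of $E^*$.*

PROPOSITION 2.2 ([19]; see also [1, Chapter 6]). *Let $h$ be a real Lipschitz function on a Banach space $X$. Suppose that $X$ is Asplund and $\Omega$ is the set of points of Fréchet differentiability of $h$, or that $X$ is separable and $\Omega$ is the set of points of Gâteaux differentiability. Then $\Omega\ne\emptyset$ and*
$$h(y)-h(x)\le\sup_{p\in\Omega}\langle y-x,h'(p)\rangle,\qquad x,y\in X.$$

DEFINITION 2.3. Let $T:E\to C(E)$, $\nu>-1$, and $\eta>0$. A mapping $f:E\to E$ is *relaxed strongly accretive along $T$*, with constants $\nu,\eta$, if for all $x,y\in E$, $u\in T(x)$, and $j\in J(y-x)$ there exists $v\in T(y)$ such that
$$\|v-u\|\le\eta\|y-x\|,\qquad \langle f(v)-f(u),j\rangle\le-\nu\|y-x\|^2.\tag{2.1}$$
If one $v$ serves for all $j\in J(y-x)$, we say that the condition holds *uniformly in $j$*. When $f=I$, we call $T$ a *Lipschitz strong pseudocontraction*.

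REMARK 2.4. In [21], $f$ is Lipschitz, $T$ is Lipschitz for the Hausdorff metric, and the second inequality is imposed, with $\nu\ge0$, on all $v\in T(y)$. This implies Definition 2.3, uniformly in $j$. It also makes $f$ constant on each $T(x)$, a phenomenon noted by Liu and Li [14]. Indeed, let $u,u'\in T(x)$, $d=f(u')-f(u)$, and $j\in J(d)$. Choose $v_t\in T(x+td)$ with $v_t\to u'$ as $t\downarrow0$. Then $\langle f(v_t)-f(u),j\rangle\le0$, and hence $\|d\|^2\le0$.

REMARK 2.5. Two weakenings of Definition 2.3 admit mappings without fixed points already in finite dimension. Take $f=I$. On $\mathbb R$, the mapping $T(x)=\{v:|v-x|\ge1\}$ satisfies the two inequalities with two different points $v$. On $\mathbb R^2$ with the maximum norm, $T(x)=x+\{(s,1-s):s\in\mathbb R\}$ satisfies (2.1) for *some* $j\in J(y-x)$, namely a multiple of a coordinate functional.

Given $T:E\to C(E)$, mappings $f,g:E\to E$, and an m-accretive $A$, we consider the problem of [21]:

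GNVIP: find $x\in E$ and $w\in T(x)$ such that $0\in g(x)-f(w)+A(g(x))$.

SPECIAL CASES. (1) For $g=I$ we obtain our main problem,
$$0\in x-f(w)+A(x),\qquad w\in T(x).\tag{2.2}$$

(2) If also $f=I$ and $A=0$, the problem is $x\in T(x)$. A set-valued contraction satisfies (2.1) with some $\eta<1$ and $\nu=-\eta$. For single-valued $T$, condition (2.1) says that $I-T$ is Lipschitz and strongly accretive.

When $f$ is Lipschitz with constant $\lambda$, we put
$$\mu=1+\nu,\qquad L=1+\lambda\eta,\qquad \theta(\rho)=e^{-\mu\rho}+\tfrac12\rho^2L^2.\tag{2.3}$$
Note that (2.1) gives $0<\mu\le L$.

**3. Iterative algorithm.** The following reformulation is immediate from the definition of the resolvent.

LEMMA 3.1 [21]. *Let $\rho>0$ and $w\in T(x)$. Then $(x,w)$ solves GNVIP if and only if $g(x)=R_\rho^A[(1-\rho)g(x)+\rho f(w)]$.*

Put $\Phi(x,u)=(1-\rho)x+\rho f(u)$. If the norm is uniformly smooth and $\rho$ is small, the point $v$ in (2.1) already makes $\Phi$ contract, by the usual computation. For a general norm we have to find another point.

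THEOREM 3.2. *Let $f$ be Lipschitz with constant $\lambda$ and relaxed strongly accretive along $T:E\to C(E)$ with constants $\nu,\eta$. Suppose that $E$ is Asplund or that $T$ has compact values. Let $\rho>0$ and $\theta>\theta(\rho)$. Then there is $\epsilon>0$, depending only on $\rho,\theta,\nu,\lambda,\eta$, such that for all $x,y\in E$ and $u\in T(x)$ some $v\in T(y)$ satisfies*
$$\|\Phi(y,v)-\Phi(x,u)\|+\epsilon\|v-u\|\le\theta\|y-x\|.\tag{3.1}$$

PROOF. Choose $\sigma>0$ with
$$\theta':=\theta(\rho)+\sigma\left(\rho+\tfrac12\rho^2L\right)<\theta,$$
and put $\epsilon=\sigma\rho/\eta$. Fix $x$ and $u\in T(x)$. We treat two situations together. In each, $\pi:E\to Z$ is linear with $\|\pi\|\le1$.

(a) $E$ is Asplund, $Z=E$, and $\pi=I$.

(b) $E$ is separable and $Z$ is finite-dimensional.

*Step 1: an auxiliary function.* On $E\times Z$ define
$$h(y,p)=\inf_{v\in T(y)}\big\{\|\pi\Phi(y,v)-p\|+\epsilon\|v-u\|\big\}.$$
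This function is 1-Lipschitz in $p$, and it is Lipschitz in $y$ by (2.1).

Let $\|d\|=1$, $j\in J(d)$, and $t>0$. Choose $v\in T(y)$ within $t^2$ of the infimum, and then $v'\in T(y+td)$ by (2.1) for the functional $tj$. The vector $z_t=d-(f(v')-f(v))/t$ satisfies
$$\|z_t\|\le L,\qquad\langle z_t,j\rangle\ge\mu.\tag{3.2}$$
Since $\Phi(y+td,v')-\Phi(y,v)=t(d-\rho z_t)$, we have
$$h\big(y+td,\ p+t\pi(d-\rho z_t)\big)\le h(y,p)+t^2+\sigma\rho t.\tag{3.3}$$

*Step 2: its derivatives.* Suppose that $h$ is differentiable at $(y,p)$, in the sense of Fréchet in case (a) and of Gâteaux in case (b). Write the derivative as $(a^*,-b_0^*)$, and put
$$b^*=\pi^*b_0^*,\qquad c^*=(b^*-a^*)/\rho.$$
Then $\|b^*\|\le1$. We claim that $\|a^*\|\le\theta'$.

For fixed $d$ and $j$, the directions $(d,\pi(d-\rho z_t))$ form a bounded set. In case (b) this set is relatively compact, and the Gâteaux difference quotients of a Lipschitz function converge uniformly on such sets. So in both cases (3.3) gives
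$$\langle d,a^*\rangle-\langle d-\rho z_t,b^*\rangle\le\sigma\rho+o(1)\quad(t\downarrow0),$$
that is,
$$\langle d,c^*\rangle\ge\limsup_{t\downarrow0}\,\langle z_t,b^*\rangle-\sigma.\tag{3.4}$$
As $d$ is an arbitrary unit vector, $\|c^*\|\le L+\sigma$.

Let $N(s)=\|b^*-sc^*\|$, so that $N(0)\le1$ and $N(\rho)=\|a^*\|$. Fix $0\le s'<s\le\rho$ and $\gamma>0$. By Proposition 2.1 there are a unit vector $d$ and $j\in J(d)$ with $\|b^*-sc^*-N(s)j\|\le\gamma$. For this pair, (3.2) gives
$$\langle z_t,b^*\rangle\ge\mu N(s)-\gamma L-sL(L+\sigma).$$
Using (3.4), we obtain
$$\begin{aligned}N(s')&\ge\langle d,b^*-sc^*\rangle+(s-s')\langle d,c^*\rangle\\&\ge N(s)-\gamma+(s-s')\big[\mu N(s)-\gamma L-sL(L+\sigma)-\sigma\big].\end{aligned}$$
Let $\gamma\to0$ and then $s'\uparrow s$. The Lipschitz function $N$ therefore satisfies
$$N'(s)\le-\mu N(s)+sL(L+\sigma)+\sigma$$
almost everywhere. Integration yields
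$$\|a^*\|=N(\rho)\le e^{-\mu\rho}+\tfrac12\rho^2L(L+\sigma)+\sigma\rho=\theta'.$$

*Step 3: conclusion.* Let $p_0=\pi\Phi(x,u)$, so that $h(x,p_0)=0$. Proposition 2.2 and Step 2 give
$$h(y,p_0)\le\theta'\|y-x\|.\tag{3.5}$$
In case (a) this proves (3.1) for $y\ne x$, because $\theta'<\theta$. For $y=x$ take $v=u$.

Next let $E$ be separable and let $T$ have compact values. Take a norming sequence $\{e_k^*\}$ of unit functionals. Apply (3.5) to $\pi_m=(e_1^*,\dots,e_m^*)$, with the maximum norm on $\mathbb R^m$, and let $v_m\in T(y)$ attain the infimum. A cluster point $v$ of $\{v_m\}$ satisfies
$$|\langle\Phi(y,v)-\Phi(x,u),e_k^*\rangle|+\epsilon\|v-u\|\le\theta'\|y-x\|$$
for every $k$. This gives (3.1).

Finally, let $E$ be arbitrary and let $T$ have compact values. Since $T$ is Lipschitz for the Hausdorff metric, it maps separable sets to separable sets. Let $X_0$ be the span of $x$ and $y$, and let $X_{k+1}$ be the closed span of $X_k\cup T(X_k)\cup f(X_k)$. The closure $X$ of $\bigcup_kX_k$ is separable, and by continuity it is invariant under $T$ and $f$. By the Hahn–Banach theorem, (2.1) holds in $X$, so the separable case applies. $\square$

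We can now replace Nadler's choice in the algorithm of [21] by the choice (3.1).

ALGORITHM 3.3. Fix $\rho,\theta,\epsilon$ as in Theorem 3.2. Starting from any $x_0\in E$ and $w_0\in T(x_0)$, compute
$$x_{n+1}=x_n-g(x_n)+R_\rho^A[(1-\rho)g(x_n)+\rho f(w_n)],\tag{3.6}$$
and choose $w_{n+1}\in T(x_{n+1})$ with
$$\|\Phi(x_{n+1},w_{n+1})-\Phi(x_n,w_n)\|+\epsilon\|w_{n+1}-w_n\|\le\theta\|x_{n+1}-x_n\|.\tag{3.7}$$

If $x_{n+1}\neq x_n$, any sufficiently accurate minimizer of the left side of (3.7) over $T(x_{n+1})$ will do. The duality mapping is never evaluated.

**4. Existence and convergence results.** We first prove convergence for GNVIP and then specialize to problem (2.2).

THEOREM 4.1. *Let $A:E\to2^E$ be m-accretive, let $f,g:E\to E$, and let $T:E\to C(E)$. Assume that*

(i) *$E$ is Asplund, or $T$ has compact values;*

(ii) *$f$ is Lipschitz with constant $\lambda$ and relaxed strongly accretive along $T$ with constants $\nu,\eta$;*

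(iii) *$g-I$ is Lipschitz with constant $P\ge0$.*

*If $\rho>0$ and $\theta>\theta(\rho)$ satisfy $k:=\theta+(1+|1-\rho|)P<1$, then the sequences of Algorithm 3.3 converge strongly to a solution $(x,w)$ of GNVIP, and*
$$\max\{\|x_n-x\|,\ \epsilon\|w_n-w\|\}\le\frac{k^n}{1-k}\|x_1-x_0\|.\tag{4.1}$$

PROOF. With $g_0=g-I$, equation (3.6) reads
$$x_{n+1}=-g_0(x_n)+R_\rho^A[\Phi(x_n,w_n)+(1-\rho)g_0(x_n)].$$
Since the resolvent is nonexpansive, (3.7) gives
$$\|x_{n+2}-x_{n+1}\|\le k\|x_{n+1}-x_n\|,\qquad \epsilon\|w_{n+1}-w_n\|\le\|x_{n+1}-x_n\|.$$
Both sequences therefore converge, and their limits satisfy (4.1). We have $\operatorname{dist}(w_n,T(x))\le\eta\|x_n-x\|$, so $w\in T(x)$. Passing to the limit in (3.6) and using Lemma 3.1 completes the proof. $\square$

THEOREM 4.2. *Let $A$ be m-accretive, let $g=I$, and assume* (i) *and* (ii). *Then problem (2.2) has a solution, whatever the values of $\nu>-1$, $\lambda$, and $\eta$. Algorithm 3.3 converges linearly whenever*
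$$0<\rho\le\frac{2\mu}{L^2+\mu^2},\qquad\theta(\rho)<\theta<1.$$
*Such a $\theta$ exists for each such $\rho$, and one may take*
$$\rho=\frac{\mu}{L^2+\mu^2},\qquad\theta=1-\frac{\mu^2}{2(L^2+\mu^2)}.\tag{4.2}$$
*Moreover, if $S$ is the set of first components of solutions, then for all $x_0\in E$, $w_0\in T(x_0)$, and $a_0\in A(x_0)$,*
$$\operatorname{dist}(x_0,S)\le\mu^{-1}\|x_0-f(w_0)+a_0\|.\tag{4.3}$$

PROOF. For $\rho>0$ we have $\theta(\rho)<1-\mu\rho+\frac12\rho^2(L^2+\mu^2)$. So everything except (4.3) follows from Theorem 4.1 with $P=0$.

Since $x_0=R_\rho^A(x_0+\rho a_0)$, we have $\|x_1-x_0\|\le\rho\|x_0-f(w_0)+a_0\|$. Hence (4.1) gives (4.3) with $\rho/(1-\theta)$ in place of $\mu^{-1}$. Now let $\theta\downarrow\theta(\rho)$ and then $\rho\downarrow0$. $\square$

REMARK 4.3. Take $E=\mathbb C$, $A=0$, $f=g=I$, and $T(x)=\{(-\nu+i\beta)x\}$. The iteration (3.6) converges from all starting points only if $\rho<2\mu/(\mu^2+\beta^2)$, and its best factor is $(1-\mu^2/(\mu^2+\beta^2))^{1/2}$. Since $L\sim\beta$ as $\beta\to\infty$, the range of steps and the gap $1-\theta$ in Theorem 4.2 are asymptotically optimal for this iteration, even in the Euclidean plane.

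REMARK 4.4. Some restriction on $g$ beyond strong accretivity is necessary. On $\mathbb C$, take $g(x)=e^{i\pi/3}x$, $A(x)=i\sqrt3\,x$, $f=I$, and $T(x)=\{2e^{2\pi i/3}x+1\}$. Then $g$ is strongly accretive and (2.1) holds with $\nu=1$, but $g(x)-f(w)+A(g(x))=-1$ for all $x$.

**5. Necessity of the Asplund property.** The next lemma is a variant of the construction in [22]. We prove the form that we need.

LEMMA 5.1. *Let $X$ be a closed separable subspace of $E$ with nonseparable dual. There is a nonempty set $K=-K$ in the unit ball of $E^*$ with the following property. For every weak\* open set $U$ meeting $K$ and every finite set $\Lambda\subset E^*$, there are $\varphi\in K\cap U$ and a unit vector $z\in X$ such that*
$$\langle z,\varphi\rangle>\tfrac89,\qquad\langle z,\ell\rangle=0\quad(\ell\in\Lambda).$$

PROOF. The unit ball $B$ of $X^*$ is compact and metrizable in the weak\* topology. Call a subset of $B$ *thin* if all its points are within distance $8/9$ of one norm separable subspace of $X^*$. Countable unions of thin sets are thin. By Riesz's lemma, $B$ is not thin.

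Let $O$ be the union of all thin open subsets of $B$. It is a countable union of such sets, so it is thin. Thus $K_0=B\setminus O$ is nonempty and compact. If $V\subset B$ is open and $V\cap K_0$ is thin, then $V$ is thin, so $V\subset O$. Hence no nonempty relatively open subset of $K_0$ is thin.

Let $r:E^*\to X^*$ be the restriction mapping. By the Hahn–Banach theorem and Zorn's lemma, there is a minimal weak\* compact subset $K_1$ of the unit ball of $E^*$ with $r(K_1)=K_0$. Suppose that $U$ meets $K_1$. By minimality, $K_0\setminus r(K_1\setminus U)$ is nonempty and relatively open. It therefore contains a point $\varphi_0$ at distance greater than $8/9$ from the span of $r(\Lambda)$.

This distance is the norm of $\varphi_0$ on the common kernel of $r(\Lambda)$ in $X$, which provides $z$. Any $\varphi\in K_1$ with $r(\varphi)=\varphi_0$ belongs to $U$. Finally, take $K=K_1\cup(-K_1)$. $\square$

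THEOREM 5.2. *Suppose that $E$ is not Asplund. Then there is a Lipschitz strong pseudocontraction $T_0:E\to CB(E)$, with $\nu=-4/5$ and $\eta=10$, such that*
$$\|u\|\le27,\qquad\|x-u\|\ge1\qquad(x\in E,\ u\in T_0(x)).\tag{5.1}$$
*For a suitable equivalent norm, there is such a mapping satisfying (2.1) uniformly in $j$.*

PROOF. The idea is to keep $x-u$ away from zero by means of a functional in $K$ that is continually adjusted. The adjustments displace $u$. To keep $u$ bounded, we reverse the sign of the functional from time to time and then undo the earlier displacements.

*Step 1: states.* Take $X$ and $K$ as in Lemma 5.1. For $\varphi\in E^*$ let
$$Q(\varphi)=\{0\}\cup\{a\in E:\langle a,\varphi\rangle>\tfrac89\|a\|\}.$$
This is a convex cone. For fixed $a$, the set of $\varphi$ with $a\in Q(\varphi)$ is weak\* open.

Consider quadruples $(x,a,b,\varphi)$ with $x\in E$, $\varphi\in K$, $a,b\in Q(\varphi)$, and $\|b\|\le18$. Put $u=b-a$. We call the quadruple a *state of type I* if
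$$\langle x-u,\varphi\rangle>2,\qquad\|a\|+\tfrac12\|b\|\le18.\tag{5.2}$$
We call it a *state of type II* if it comes with $\tau\in[0,1]$ and $\psi\in K$ such that
$$\langle x-u,\varphi\rangle>7\tau-4,\qquad\langle x-u,\psi\rangle\ge2-\tau,\qquad\|a\|\le9\tau.\tag{5.3}$$
Every state satisfies the inequalities in (5.1). States exist: take $z,\varphi$ from Lemma 5.1 and consider $(3z,0,0,\varphi)$.

We use two relabelings, which change neither $x$ nor $u$.

(R1) A state of type II with $\tau=1$ is regarded as a state of type I.

(R2) A state of type I with $b=0$ and $\langle x-u,\varphi\rangle\le3$ is replaced by $(x,0,-a,-\varphi)$. This is a state of type II with $\tau=0$ and $\psi=\varphi$.

*Step 2: moves.* Fix a unit vector $d$ and $j\in J(d)$. A *move of length $t$* will lead from a state at $x$ to a state at $x'=x+td$ with
$$\|u'-u\|\le9t,\qquad\langle u'-u,j\rangle\le\tfrac34t.\tag{5.4}$$
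Given a state, let $U$ be the set of all $\varphi'\in E^*$ such that $a,b\in Q(\varphi')$ and the first inequality in (5.2), respectively (5.3), holds for $\varphi'$. This is a weak\* open neighborhood of $\varphi$. Lemma 5.1 gives $\varphi'\in K\cap U$ and a unit vector $z\in X\cap Q(\varphi')$ annihilated by $j$, and also by $\psi$ if the type is II. After all possible relabelings, one of three cases occurs.

(M1) *The type is I and $b\ne0$.* For $0<t\le\frac43\|b\|$, use the functional $\varphi'$ and put
$$a'=a+\tfrac38tz,\qquad b'=b-\tfrac34t\,b/\|b\|.$$
Then $a',b'\in Q(\varphi')$, and neither $\|b\|$ nor $\|a\|+\frac12\|b\|$ increases. Also,
$$\langle(x'-u')-(x-u),\varphi'\rangle\ge t\left(-1+\tfrac34\cdot\tfrac89+\tfrac38\cdot\tfrac89\right)=0.$$
So the new quadruple is a state of type I, and (5.4) holds.

(M2) *The type is I, $b=0$, and $\langle x-u,\varphi\rangle>3$.* For $0<t\le1$, change only $x$. The result is a state of type I with $u'=u$.

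(M3) *The type is II and $\tau<1$.* For $0<t\le1-\tau$, use $\varphi'$, keep $\psi$ and $b$, and put
$$a'=a+9tz,\qquad\tau'=\tau+t.$$
The vector $x-u$ changes by $t(d+9z)$. On this increment $\varphi'$ is at least $7t$ and $\psi$ is at least $-t$. So the result is a state of type II, and (5.4) holds.

Any prescribed total length can be covered by finitely many moves. To see this, take the longest permitted move each time, shortening only the last one. Apart from the first and last moves, each move (M2) or (M3) then has length 1. Two moves (M1) are never consecutive, because a full move (M1) ends with $b=0$. Adding the inequalities (5.4), we conclude that, from every state and for every $t>0$, some state at $x+td$ satisfies (5.4).

*Step 3: the mapping.* Let $G(x)$ be the set of vectors $u$ belonging to states at $x$. By Step 2 it is nonempty for every $x$. Let $T_0(x)$ be its closure. Then (5.1) holds.

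Let $u\in T_0(x)$, $y=x+td$ with $t>0$ and $\|d\|=1$, and $j\in J(d)$. Choose a point of $G(x)$ within $t/20$ of $u$ and apply Step 2 to it. We obtain $v\in G(y)$ with
$$\|v-u\|\le10t,\qquad\langle v-u,tj\rangle\le\tfrac45t^2.$$
This is (2.1).

*Step 4: renorming.* Let $\{z_k\}$ be dense in the unit sphere of $X$, and put
$$|\varphi|^2=\|\varphi\|^2+\sum_{k\ge1}2^{-k}\langle z_k,\varphi\rangle^2.$$
This equivalent norm on $E^*$ is weak\* lower semicontinuous, so it is dual to an equivalent norm on $E$. If $d$ is a unit vector and $j,j'\in J(d)$ for the new norm, then $|j|=|j'|=|(j+j')/2|$. Convexity of each term, together with strict convexity of the square, forces $j=j'$ on $X$.

Now carry out the construction in the new norm. Every vector $z$ used in Step 2 lies in $X$, so it is annihilated by all of $J(d)$. Hence (5.4), and with it (2.1), holds for all $j$ at once. $\square$

We arrive at the main result.

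THEOREM 5.3. *Let $E$ be a real Banach space and fix $\nu>-1$. The following statements are equivalent.*

(1) *$E$ is an Asplund space.*

(2) *Problem (2.2) has a solution whenever $A$ is m-accretive, $T:E\to C(E)$, and $f$ is Lipschitz and relaxed strongly accretive along $T$ with constants $\nu$ and some $\eta$.*

(3) *Every Lipschitz strong pseudocontraction $T:E\to CB(E)$ with constant $\nu$ satisfies $\inf_x\operatorname{dist}(x,T(x))=0$.*

(4) *For every equivalent norm on $E$, every $T:E\to CB(E)$ that is a Lipschitz strong pseudocontraction with constant $\nu$, uniformly in $j$, has a fixed point.*

PROOF. By Theorem 4.2, (1) implies (2) and (4). Taking $A=0$ and $f=I$ shows that (2) implies (3).

If (1) fails, take $T_0$ from Theorem 5.2, let $m=5(1+\nu)$, and put
$$T(x)=(1-m)x+mT_0(x).$$
This mapping has closed bounded values. It satisfies (2.1) with $f=I$ and constants $\nu$ and $|1-m|+10m$, and $\operatorname{dist}(x,T(x))\ge m$ for all $x$. So (3) fails. The renormed example shows in the same way that (4) fails. $\square$

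REMARK 5.4. The renorming in (4) cannot be omitted. In $C[0,1]$ with its usual norm, let $T$ satisfy (2.1) with $f=I$, uniformly in $j$. Given $u\in T(x)$ with $r=x-u\neq0$, take a unit vector $d$ equal to $-\operatorname{sign}r$ wherever $|r|\ge\|r\|/2$, and move to $x+\|r\|d/(4L)$. Testing with signed point evaluations shows that the new residual has norm at most $(1-\mu/(4L))\|r\|$. Iteration gives a fixed point.

**6. Hölder continuous mappings.** Let $0<\alpha<1$. We say that (2.1) holds *with exponent $\alpha$* if it is required only for $\|y-x\|\le1$, with $\eta\|y-x\|^\alpha$ on the right of its first inequality.

We use two facts. A superreflexive space has an equivalent norm with modulus of smoothness at most $Ct^q$ for some $q>1$ (Pisier [18]). The dual unit ball of a nonsuperreflexive space contains dyadic trees of every finite height with a fixed separation (James [12]).

THEOREM 6.1. *Fix $\nu>-1$. The space $E$ is superreflexive if and only if there is $\alpha\in(0,1)$ such that problem (2.2) has a solution whenever $A$ is m-accretive, $f$ is Lipschitz, $T:E\to C(E)$, and (2.1) holds with exponent $\alpha$ and some $\eta$.*

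PROOF. *Solvability in superreflexive spaces.* We choose each step from the derivative of an auxiliary norm, in the spirit of Blackwell [4]. Give $E\times E$ an equivalent norm $|\cdot|$ with smoothness of power type $q>1$. If $p\ne0$ and $p^*$ is the derivative of this norm at $p$, then
$$|p+k|\le|p|+\langle k,p^*\rangle+C|k|^q|p|^{1-q}.\tag{6.1}$$
Choose $\alpha<1$ with $1-\alpha<(q-1)/(3q-2)$. For $\kappa\ge1$ put $t=\kappa^{-1/(1-\alpha)}$, so that $t^\alpha=\kappa t$. For $w\in T(x)$ and $a\in A(y)$, let
$$p=\big(\kappa(x-y),\ x-f(w)+a\big).$$

We claim that there is $c>0$ such that, for all large $\kappa$, one of the following is possible whenever $|p|\ge\kappa^{-2}$:

(S1) lower $|p|$ by at least $ct$, moving $x$ by $t$ and $w$ by at most $\eta\kappa t$;

(S2) lower $|p|$ by at least a fixed $c_\kappa>0$, changing only $(y,a)$.

Write $p^*=(\xi,\zeta)$. By equivalence of norms, $\|\xi\|+\|\zeta\|$ is bounded below by a positive constant. For a unit vector $d$ and $j\in J(d)$, move $x$ to $x-td$ and apply (2.1) with the functional $-tj$. This changes $p$ by $-t(\kappa d,z)$, where $\|z\|\le L\kappa$ and $\langle z,j\rangle\ge\mu$. The last term of (6.1) is then $O(\kappa^{3q-2}t^q)$, which is $o(t)$ as $\kappa\to\infty$. So (S1) follows from a positive lower bound, independent of $\kappa$ and $p$, for
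$$\Gamma=\kappa\langle d,\xi\rangle+\langle z,\zeta\rangle.$$

If $\|\xi\|\ge4L\|\zeta\|$, choose $d$ with $\langle d,\xi\rangle\ge\|\xi\|/2$. Then $\Gamma\ge\|\xi\|/4$, as required. Otherwise $\|\zeta\|$ is bounded below, and we put
$$\sigma=\frac{\mu}{16L^2\kappa},\qquad\zeta'=\zeta+\sigma\xi,\qquad\delta=\frac{\sigma\mu\|\zeta\|}{4\kappa}.$$
Then $L\kappa\sigma\|\xi\|\le\mu\|\zeta\|/4$ and $\|\zeta'\|\ge3\|\zeta\|/4$.

Suppose that $\|\zeta\|-\|\zeta'\|\le\delta$. By Proposition 2.1, choose $d$ and $j$ with $j$ close to $\zeta'/\|\zeta'\|$. Up to arbitrarily small errors,
$$\kappa\langle d,\xi\rangle\ge\frac\kappa\sigma(\|\zeta'\|-\|\zeta\|)\ge-\frac{\mu\|\zeta\|}4,\qquad\langle z,\zeta\rangle\ge\mu\|\zeta'\|-L\kappa\sigma\|\xi\|\ge\frac{\mu\|\zeta\|}2.$$
So we can achieve $\Gamma\ge\mu\|\zeta\|/5$.

Suppose instead that $\|\zeta\|-\|\zeta'\|>\delta$. Choose a unit vector $d$ with $\langle d,\zeta\rangle\ge\|\zeta'\|+\delta$. Put $\rho=\sigma/\kappa$ and, for $s>0$, solve
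$$y'+\rho a'=y+\rho a-sd,\qquad a'\in A(y').$$
Then $\|y'-y\|\le s$. The resulting change $k$ of $p$ satisfies $|k|\le C_\kappa s$ and
$$\langle k,p^*\rangle=-\rho^{-1}\big(s\langle d,\zeta\rangle+\langle y'-y,\zeta'\rangle\big)\le-s\mu\|\zeta\|/4.$$
By (6.1), a small $s$ depending only on $\kappa$ gives (S2). The claim is proved.

Start with a large $\kappa$ and any $(x,w,y,a)$. Finitely many steps give $|p|<\kappa^{-2}$. Then double $\kappa$ and repeat. Each later stage begins with $|p|=O(\kappa^{-2})$, so it contains $O(\kappa^{-2}/t)$ steps (S1), and $(x,w)$ travels a distance $O(\kappa^{-1})$. These distances are summable. Hence the pairs at the ends of the stages converge to some $(x,w)$ with $w\in T(x)$, while $y\to x$ and $a\to f(w)-x$. The graph of $A$ is closed, so $(x,w)$ solves (2.2).

*Failure in all other spaces.* Let $E$ be nonsuperreflexive and let $0<\alpha<1$. Write $E=\mathbb Rh\oplus Y$, where $\|h\|=1$ and $Y$ is the kernel of an element of $J(h)$. Then $Y$ is not superreflexive. We use a martingale functional of the kind introduced in [18].

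Let $\varepsilon_k$ be independent random signs. By James's theorem there is $\gamma\in(0,1)$ such that, for every $n$, the unit ball of $Y^*$ contains a martingale $\varphi_0+\sum_{k=1}^n\varepsilon_k\varphi_k$ with predictable $\varphi_k$ and $\|\varphi_k\|>\gamma$ for $k\geq1$. Choose predictable unit vectors $v_k\in Y$ with $\langle v_k,\varphi_k\rangle\ge\gamma$. Pairing the two martingales gives $\mathbb E\|\sum_{k=1}^n\varepsilon_kv_k\|\ge\gamma n$.

For $0<s\le1$, let $n=\lceil6/(\gamma s)\rceil$ and define
$$U_s(y)=\sup\mathbb E\Big[e^{-N/n}\Big\|y+\sum_{k=1}^N\varepsilon_kv_k\Big\|\Big],\qquad y\in Y.$$
The supremum is over bounded stopping times $N\geq0$ and predictable $v_k\in Y$ with $\|v_k\|\le s$. The function $U_s$ is finite, convex, even, and 1-Lipschitz, and $U_s(y)\ge U_s(0)\ge6/e>2$. If $\|y\|\le1$, we may therefore restrict the supremum to $N\ge1$. Conditioning on $\varepsilon_1$ gives
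$$e^{1/n}U_s(y)\le\sup_{\|v\|\le s}\tfrac12[U_s(y+v)+U_s(y-v)].$$
Since $1/n\ge\gamma s/7$, some $v\in Y$ with $\|v\|\le s$ satisfies
$$\tfrac12[U_s(y+v)+U_s(y-v)]\ge U_s(y)+\gamma s/7.\tag{6.2}$$

Define
$$\Psi(\beta h+y)=|\beta|+\|y\|+\sum_{i\ge1}i^{-2}\big[U_{2^{-i}}(y)-U_{2^{-i}}(0)\big].$$
This function is convex and 7-Lipschitz, vanishes at $0$, and dominates the norm. Let $M=\{\Psi\ge1\}$. We claim that, for $r\in M$, $\|d\|=1$, $j\in J(d)$, and $0<t\le1$, there is $r'\in M$ with
$$\|r'-r\|\le C't^\alpha,\qquad\langle r'-r,j\rangle\ge t,\tag{6.3}$$
where $C'$ is a constant.

Put $r_1=r+td=\beta h+y$, so that $\Psi(r_1)\ge1-7t$. If $r_1\in M$, take $r'=r_1$. Otherwise $\|y\|<1$ and $\|r_1\|<1$. If $|\langle h,j\rangle|\le1/14$, take $r'=r_1+td\pm14th$, with the sign of $\beta$ (either sign if $\beta=0$).

Now let $|\langle h,j\rangle|>1/14$, and choose $i$ with $2^{-i}\le t^\alpha<2^{1-i}$. There is $t_0\in(0,1)$, depending only on $\alpha$ and $\gamma$, such that $\gamma2^{-i}/(7i^2)\ge7t$ for $t\le t_0$. For such $t$, take $v$ from (6.2) with $s=2^{-i}$, and put
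$$k=v-\frac{\langle v,j\rangle}{\langle h,j\rangle}h.$$
Then $\langle k,j\rangle=0$ and $\|k\|\le15t^\alpha$. By (6.2) and the convexity of the other terms, the mean of $\Psi(r_1\pm k)$ is at least $\Psi(r_1)+7t\ge1$. So one of $r_1\pm k$ serves as $r'$. For $t>t_0$, add to $r_1$ any vector of norm 2 in the kernel of $j$. This proves (6.3).

By (6.3), the mapping $T(x)=x-\mu M$ satisfies (2.1) with $f=I$ and exponent $\alpha$. It has no fixed point, since $0\notin M$. $\square$

REMARK 6.2. Unlike the mapping of Theorem 5.2, the last mapping has unbounded values. We have not determined whether bounded values suffice to characterize superreflexivity.

## REFERENCES

[1] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, Amer. Math. Soc. Colloq. Publ., vol. 48, Providence, 2000.

[2] W.-J. Beyn and J. Rieger, *A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions*, arXiv:1308.3639.

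[3] E. Bishop and R. R. Phelps, *A proof that every Banach space is subreflexive*, Bull. Amer. Math. Soc. **67** (1961), 97–98.

[4] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math. **6** (1956), 1–8.

[5] S. S. Chang, *Set-valued variational inclusions in Banach spaces*, J. Math. Anal. Appl. **248** (2000), 438–454.

[6] A. Davydov, S. Jafarpour, A. V. Proskurnikov, and F. Bullo, *Non-Euclidean monotone operator theory and applications*, arXiv:2303.11273.

[7] K. Deimling, *Zeros of accretive operators*, Manuscripta Math. **13** (1974), 365–374.

[8] T. Donchev, *Qualitative properties of a class of differential inclusions*, Glas. Mat. Ser. III **31(51)** (1996), 269–276.

[9] M. Fabian and B. S. Mordukhovich, *Nonsmooth characterizations of Asplund spaces and smooth variational principles*, Set-Valued Anal. **6** (1998), 381–406.

[10] A. Hassouni and A. Moudafi, *A perturbed algorithm for variational inclusions*, J. Math. Anal. Appl. **185** (1994), 706–712.

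[11] N. J. Huang, *A new class of generalized set-valued implicit variational inclusions in Banach spaces with an application*, Comput. Math. Appl. **41** (2001), 937–943.

[12] R. C. James, *Some self-dual properties of normed linear spaces*, Symposium on Infinite-Dimensional Topology, Ann. of Math. Studies, vol. 69, Princeton Univ. Press, 1972, pp. 159–175.

[13] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan **27** (1975), 640–665.

[14] L.-W. Liu and Y.-Q. Li, *On generalized set-valued variational inclusions*, J. Math. Anal. Appl. **261** (2001), 231–240.

[15] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[16] S. B. Nadler Jr., *Multi-valued contraction mappings*, Pacific J. Math. **30** (1969), 475–488.

[17] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math., vol. 1364, Springer, Berlin, 1993.

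[18] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.

[19] D. Preiss, *Differentiability of Lipschitz functions on Banach spaces*, J. Funct. Anal. **91** (1990), 312–345.

[20] J. Rieger and T. Weth, *On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces*, arXiv:1501.00380.

[21] A. H. Siddiqi and R. Ahmad, *An iterative algorithm for generalized nonlinear variational inclusions with relaxed strongly accretive mappings in Banach spaces*, Int. J. Math. Math. Sci. (2004).

[22] C. Stegall, *The Radon–Nikodym property in conjugate Banach spaces*, Trans. Amer. Math. Soc. **206** (1975), 213–223.
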